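# Clusterpath without Splits: A Proof using the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the theorem of Hocking, Joulin, Bach and Vert that the ℓ₁ clusterpath with identity weights contains no splits. The proof compares the solutions at two regularization levels directly, and needs only the expansion of a square and the triangle inequality with its equality case. It uses no subgradients, no sorting, no auxiliary optimization problem, and no regularity of the path. With one change, it also applies to the ℓ₂ clusterpath.

## 1. Introduction

Convex clustering assigns a centroid to each data point and penalizes the distances between centroids, so that they fuse as the penalty grows (Pelckmans et al., 2005; Hocking et al., 2011; Lindsten et al., 2011). The resulting path of solutions is a tree only if fused centroids never separate again. This can fail for general weights. Hocking et al. (2011, Theorem 1) showed that it holds for the ℓ₁ penalty with identity weights, which is what lets their homotopy algorithm omit split checks.

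Their proof derives the slopes of the path from subgradient conditions and examines them at a split. Later work extended the result to submodular penalties (Bach, 2011), to other norms (Chiquet et al., 2017; Jiang et al., 2020), and to general measures (Dunlap & Mourrat, 2024). The contribution of this article is a proof that works directly from the definition of a minimizer.

### 1.1. The clusterpath and its splits

Fix a data matrix $X\in\mathbb R^{n\times p}$. With the ℓ₁ norm and the identity weights $w_{ij}=1$, the cost of $\alpha\in\mathbb R^{n\times p}$ at level $\lambda\ge 0$ is

$$
f_\lambda(\alpha)=\frac12\|\alpha-X\|_F^2+\lambda\,\Omega(\alpha),
\qquad
\Omega(\alpha)=\sum_{i<j}\|\alpha_i-\alpha_j\|_1, \tag{1}
$$

where $\alpha_i$ denotes row $i$. The cost is strongly convex, so it has a unique minimizer. The *clusterpath* is the family of these minimizers as $\lambda$ varies.

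A *cluster* of $\alpha$ is a maximal set $C$ of indices whose rows share a common value $\alpha_C$. The path *contains no splits* if rows that are equal at some level are equal at every larger level.

### 1.2. The geometry of the argument

Suppose that $C$ is a cluster at level $\lambda$, and that at a level $\mu\ge\lambda$ its points are spread around their mean with displacements $v$. We make two moves. At level $\mu$, we collapse these points onto their mean. At level $\lambda$, we open the cluster slightly in the direction $v$.

Both moves preserve the mean of $C$, and in one dimension neither increases the total distance from $C$ to any outside point. So the outside points can be ignored. The remaining terms show that one of the two moves lowers the cost, unless $v=0$.

Section 2 gives the proof and adapts it to the ℓ₂ norm. Section 3 translates the result to the constrained parameterization, and Section 4 compares the proof with earlier ones.

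## 2. Absence of splits

### 2.1. Reduction to one dimension

As Hocking et al. observe, (1) is a sum of $p$ costs of the same form, one for each column. Each column of a minimizer therefore minimizes its own cost. Two rows are equal exactly when they agree in every column, so it suffices to treat $p=1$.

### 2.2. Fused points on the ℓ₁ clusterpath stay fused

Let $p=1$. We first compute the cost of spreading out a group of equal coefficients.

**Lemma 1.** *Let $z\in\mathbb R^n$ take a constant value $z_C$ on a nonempty set $C$ of indices, and let $v\in\mathbb R^n$ vanish outside $C$ and have sum zero. Then for every $\lambda\ge0$,*

$$
f_\lambda(z+v)-f_\lambda(z)\;\ge\;
g_\lambda(v):=\frac12\|v\|_2^2-\langle X,v\rangle+\lambda\sum_{\substack{i<j\\ i,j\in C}}|v_i-v_j|,
$$

*with equality if $|v_i|\le|z_C-z_j|$ for all $i\in C$ and $j\notin C$.*

*Proof.* Since $\langle z,v\rangle=0$, expanding the square gives

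$$
f_\lambda(z+v)-f_\lambda(z)=g_\lambda(v)+\lambda\sum_{j\notin C}\Big[\sum_{i\in C}|z_C-z_j+v_i|-|C|\,|z_C-z_j|\Big]. \tag{2}
$$

For each $j$, the numbers $z_C-z_j+v_i$, $i\in C$, add up to $|C|(z_C-z_j)$. So each bracket is nonnegative by the triangle inequality. Under the stated condition no two of these numbers have opposite signs, and the bracket is zero. □

We now apply the lemma once at each of the two levels.

**Theorem 1** (Hocking et al., 2011). *Let $0\le\lambda\le\mu$, and let $\alpha$ and $\beta$ minimize $f_\lambda$ and $f_\mu$ respectively. If $\alpha_i=\alpha_j$, then $\beta_i=\beta_j$.*

*Proof.* By §2.1 we may take $p=1$. Let $C$ be a cluster of $\alpha$. Form $\bar\beta$ from $\beta$ by replacing the entries in $C$ with their mean, and put $v=\beta-\bar\beta$. Then $v$ vanishes outside $C$ and has sum zero.

Since $\alpha_j\ne\alpha_C$ for all $j\notin C$, the equality case of Lemma 1 applies to $\alpha$ and $\varepsilon v$ for some small $\varepsilon\in(0,1)$. The inequality of Lemma 1 applies to $\bar\beta$ and $v$. As $\alpha$ and $\beta$ are minimizers,

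$$
g_\lambda(\varepsilon v)=f_\lambda(\alpha+\varepsilon v)-f_\lambda(\alpha)\ge0,
\qquad
g_\mu(v)\le f_\mu(\beta)-f_\mu(\bar\beta)\le0 .
$$

Hence

$$
0\le\frac{g_\lambda(\varepsilon v)}{\varepsilon}-g_\mu(v)
=-\frac{1-\varepsilon}{2}\|v\|_2^2-(\mu-\lambda)\sum_{\substack{i<j\\ i,j\in C}}|v_i-v_j|. \tag{3}
$$

This forces $v=0$, so $\beta$ is constant on $C$. □

This proves the theorem for all $n$, $p$ and $X$, including data with ties. The rest of the article is not needed for it.

### 2.3. The same argument for the ℓ₂ clusterpath

Hocking et al. conjectured that identity weights also prevent splits for the ℓ₂ norm, and Chiquet et al. (2017) proved this. It also follows from the argument above.

**Theorem 2.** *Theorem 1 remains true if $\|\cdot\|_1$ in (1) is replaced by any norm $N$ on $\mathbb R^p$ that is differentiable away from the origin, such as the ℓ₂ norm.*

*Proof.* Work with rows in $\mathbb R^p$, using the Frobenius inner product and norm, and $N$ in place of the absolute value. Identity (2) still holds and its brackets are still nonnegative. With $C$ and $v$ defined as before, we get $g_\mu(v)\le0$.

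For $\alpha$ and $\varepsilon v$, the bracket indexed by $j$ is

$$
\varepsilon\Big\langle\nabla N(\alpha_C-\alpha_j),\sum_{i\in C}v_i\Big\rangle+o(\varepsilon)=o(\varepsilon).
$$

Minimality of $\alpha$ thus gives $g_\lambda(\varepsilon v)+o(\varepsilon)\ge0$. So (3) holds with $o(1)$ in place of $0$ on the left, and letting $\varepsilon\to0$ gives $v=0$. □

## 3. The constrained clusterpath: the same hierarchy in the parameter t

The clusterpath can also be defined by minimizing $\frac12\|\alpha-X\|_F^2$ subject to $\Omega(\alpha)\le t$. For completeness, we recall why decreasing $t$ corresponds to increasing $\lambda$.

Let $\alpha$ and $\beta$ be the solutions for bounds $t>t'\ge0$. If $t'=0$, all rows of $\beta$ are equal. Otherwise the zero matrix is strictly feasible for both problems. By Slater's theorem and complementary slackness (Boyd & Vandenberghe, 2004, Chapter 5), there are $\lambda,\mu\ge0$ such that $\alpha$ minimizes $f_\lambda$, $\beta$ minimizes $f_\mu$, and $\Omega(\alpha)=t$ if $\lambda>0$.

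Adding $f_\lambda(\alpha)\le f_\lambda(\beta)$ and $f_\mu(\beta)\le f_\mu(\alpha)$ gives

$$
(\mu-\lambda)\big(\Omega(\alpha)-\Omega(\beta)\big)\ge0.
$$

Either $\lambda=0$, or $\Omega(\alpha)=t>t'\ge\Omega(\beta)$. In both cases $\lambda\le\mu$, so Theorem 1 applies.

## 4. Comparison with earlier proofs

Table 1 lists what each route to Theorem 1 requires.

*Table 1. Ingredients of several routes to the no-split theorem.*

| Route | Ingredients |
|---|---|
| Slopes (Hocking et al., 2011) | Subgradient conditions, continuity and piecewise linearity of the path, a slope formula |
| Multipliers (Chiquet et al., 2017; Jiang et al., 2020) | Subgradient conditions, an auxiliary weighted problem, construction and verification of new multipliers |
| Submodularity (Bach, 2011, Proposition 4) | Lovász extensions and a criterion on inseparable sets |
| Sorting (Bachoc et al., 2023, Theorems 2 and 7) | Order preservation, a polyhedral description of the solutions, correctness of a merging algorithm |
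| Section 2.2 | Identity (2) and the triangle inequality |

### 4.1. The slope argument

The final comparison of slopes in the original proof is short, but it rests on prior knowledge of the path. A failure of the theorem must be located at a breakpoint, after which the pieces of a cluster move linearly from a common value. Their slopes must then be derived from the subgradient equations. The proof in §2.2 involves only two values of the parameter, so neither step arises. It also does not depend on the number of pieces into which a cluster might break.

### 4.2. The multiplier argument

The closest earlier proof is that of Chiquet et al. (2017), as restated by Jiang et al. (2020) and extended by Dunlap & Mourrat (2024). The principle that identity weights let a cluster be studied in isolation comes from this work. These proofs extract multipliers from the cluster at level $\lambda$. Chiquet et al. and Jiang et al. rescale them by $\lambda/\mu$, solve a new problem in which the cluster is contracted to a weighted point, and combine the two sets of multipliers into an optimality certificate.

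We replace this construction with a single test vector $v$, read off from $\beta$ and used at both levels. To our knowledge this argument is new, although each move has precedents. The equality case of Lemma 1 is a one-dimensional, finite-step form of the directional derivative formula of Nguyen & Mamitsuka (2021, Lemma 1). Replacing a block by its mean is the pooling step of isotonic regression (Best & Chakravarti, 1990).

### 4.3. Arguments based on order

For $p=1$, the minimizer is an isotonic regression of the sorted data after a shift by ranks (Lin et al., 2019), and Theorem 1 can be deduced from the structure of isotonic fits. It can also be deduced from the decomposition of proximal maps (Yu, 2013), by restarting the path from $\alpha$ and using symmetry. Both routes first need the fact that the solution preserves the order of the data, and then either the theory of isotonic regression or subdifferential calculus. The proof in §2.2 needs none of these.

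## 5. Conclusions

We proved that the ℓ₁ clusterpath with identity weights is agglomerative by testing each of two minimizers against one competitor. The weights enter only through identity (2), where each outside point interacts equally with all members of a cluster.

The same argument covers every norm that is differentiable away from the origin. It does not directly cover the ℓ∞ norm or weights that decay with distance, both of which lie outside Theorem 1. It would be interesting to find an equally direct proof for the distance-decreasing weights treated in one dimension by Chiquet et al. (2017).
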